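# When Sampling and Linear Sketching Suffice for Monitoring Finite-State Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Network monitors often treat each flow as a small state machine and ask questions about the states of all the flows. Two techniques avoid keeping per-flow state: following a sample of the flows, and keeping a linear sketch of their event counts. We ask whether there is a third.

Fix a finite state machine and run $n$ copies of it on an interleaved stream. Take any problem about their final states, and any $p$-pass, $s$-bit algorithm that solves it on all streams of at most $n^5$ packets. If the machine is strongly connected, we show that the algorithm can be simulated with an expected $O(ps\log n)$ adaptively chosen flow samples and linear measurements.

We also determine, among all finite machines, exactly when samples alone give such a simulation. This happens if and only if every state can be reached by reordering a sequence of events that returns the machine to its initial state. For distributed monitors that each read one segment of the stream, both simulations are nonadaptive. For the machines they cover, they determine the memory per monitor for every partial function up to a factor $O(\log n)$. Constants depend on the machine, and random bits and computation are not charged.

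## 1 Introduction

Many attacks show up in the *states* of flows. A scanner leaves connections unanswered, and a SYN flood leaves them half open. A monitor on a fast link cannot store the state of every flow, so it must decide what to keep.

Venkataraman, Song, Gibbons and Blum [20] detect *superspreaders*, sources with many distinct destinations, by following only the flows that a hash function selects. To count failed connections, they let a reply delete its flow from the sample. Repeated requests and repeated replies have no effect, so each flow is a two-state machine whose state depends on the order of its events. Their one-level filter uses nothing special about this machine: any machine can be run on a sampled flow.

This generality raises a question. Sampling ignores almost every packet, while a streaming algorithm may mix all packets into its memory in any way it likes. When can that freedom be put to use? For modular counters, linear sketches are known to be optimal in one pass [11]. We know of no corresponding theory for machines whose events do not commute.

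We make the following contributions, for a fixed machine and $n$ flows.

- **Sampling and sketching together are universal for strongly connected machines** (Theorem 3.2). Every $p$-pass, $s$-bit algorithm, for any problem about the final states, can be simulated with $O(ps\log n)$ flow samples and linear measurements in expectation. The measurements are over a finite abelian group determined by the machine.

- **A dichotomy for all finite machines** (Theorem 3.1). Either samples alone give such a simulation for every problem, or counting the packets of each type solves some problem that needs $\Omega(n)$ samples. The first class includes machines in which no event erases any information, and machines with states that can never be left.

- **Nearly tight bounds** (Section 4). For the machines covered by either simulation, we characterize the memory of distributed monitors up to a factor $O(\log n)$. For machines in the first class and the usual parameter range, the one-level filter of [20] is optimal up to this factor for finding sources with many flows in a given non-initial state.

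Our results have limits. The parameter $n$ counts possible flows, and the hard streams have polynomially many more packets than that. For a single monitor the simulation is adaptive, and converting it back into a streaming algorithm increases the number of passes. The insertion-only machine of [20] is in the second class and is not strongly connected, so neither simulation applies to it.

Section 2 gives definitions and reviews earlier work. Section 3 presents the two simulations, Section 4 extends them, and Section 5 concludes. The main proofs are in the appendices.

## 2 Problem Definition and Previous Approaches

### 2.1 Problem Definition

A *machine* $M$ is a deterministic automaton with a finite state set $Q$, a finite event set $\Sigma$ and an initial state $q_0$. We write $qw$ for the state reached from $q$ on the word $w$. We assume that $|Q|\ge2$ and that every state is reachable from $q_0$. The machine is *strongly connected* if $q_0$ is also reachable from every state.

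A stream is a sequence of packets $(i,a)\in[n]\times\Sigma$, each applying event $a$ to flow $i$. All flows start in $q_0$, and $x\in Q^n$ is the vector of final states. A *problem* assigns a nonempty set of acceptable answers to each $x$. This covers approximation, search and promise problems.

A *$p$-pass, $s$-bit algorithm* updates its $s\ge1$ bits of memory by an arbitrary function of the memory, the packet, the pass number and a free read-only random tape. It has error $\delta$ if its answer is acceptable with probability at least $1-\delta$ on every stream of at most $n^5$ packets. Throughout, $n$ is sufficiently large and hidden constants depend only on $M$.

A *loop* is a word $u$ with $q_0u=q_0$. An *anagram* of a word is a reordering of its letters. We call $M$ **count-blind** if every state is reached from $q_0$ by an anagram of some loop.

Let $\#w\in\mathbb Z^\Sigma$ be the vector of letter counts of $w$. The **counter group** of $M$ is
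$$G=\mathbb Z^\Sigma\big/\langle \#u : u\text{ is a loop}\rangle ,$$
and $[w]$ is the class of $\#w$. If $M$ is strongly connected, then $G$ is finite and $\psi(q_0w)=[w]$ defines a map $\psi:Q\to G$ (Lemma C.1).

A *query algorithm* is a randomized algorithm that accesses $x$ through two operations.

- A **probe** returns one coordinate $x_i$. This is a flow sample.
- A **measurement**, available when $M$ is strongly connected, returns $\chi(\psi(x_1),\dots,\psi(x_n))$ for a chosen character $\chi$ of $G^n$. This is one cell of a linear sketch.

Its *cost* is the maximum over $x$ of the expected number of operations. It is *nonadaptive* if its coins alone determine the operations.

| Symbol | Meaning |
|---|---|
| $n$, $x$ | Number of flows, vector of final states |
| $p$, $s$, $\delta$ | Passes, bits of memory, error probability |
| $G$, $\psi$ | Counter group, counter value of a state |
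| $u$, $m$ | The word used to build hard streams, its length |

*Table 1. Notation.*

### 2.2 Related Work and Previous Approaches

**Previous Approaches:** Three lines of work bear on our question.

- *Approach 1: Bounds for individual problems.* Levchenko, Paturi and Varghese [14] use communication complexity to show that several detection tasks need per-flow state. Pavan et al. [17] prove lower bounds for streams with resets. Cohen et al. [8] observe that all known sketches for such streams are sampling sketches. These results concern particular problems and update rules.

- *Approach 2: Equivalence with linear sketches.* Li, Nguyen and Woodruff [15] turn algorithms for very long turnstile streams into linear sketches; see also [1], and [13] for limits. The closest result to ours is due to Hosseini, Lovett and Yaroslavtsev [11], who treat one pass over polynomial-length streams of updates in a finite abelian group. All of these require commuting updates.

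- *Approach 3: Query-to-communication lifting.* Randomized lifting theorems are known for the index gadget [10] and for low-discrepancy gadgets [7]. To apply one here, the gadget must be encoded in the events of a flow with few alternations between the players, since each alternation costs a transfer of the memory. We do not know such an encoding for a general count-blind machine.

**Other Related Work:** Bonomi et al. [3] study approximate storage of many concurrent state machines. Tesson and Thérien [19] classify the communication complexity of running one automaton. Fei, Minzer and Wang [9] take a lifting view of streaming constraint satisfaction.

Our proofs borrow several ideas. The conditioning in Lemma B.2 comes from lower bounds for set disjointness [2, 18]. The need for bounds that are linear in the information, without a square root, appears in [4, 12]. Lemma A.2 adapts the common-part construction of Maurer, Pietrzak and Renner [16]. Lemma C.3 adapts the Fourier argument of [11] to several passes. The combination of sampling levels in [20], like sample-and-hold [5], is an example of adaptive probing.

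## 3 Simulating Streaming Algorithms

### 3.1 Simulation by Sampling

Given $x$, we build a random stream that ends in $x$ and on which the algorithm can notice only a few flows. Each flow repeats a fixed loop $u$ many times, then performs one anagram of $u$ that takes it to $x_i$, and then falls silent. The repetitions of some flows hide the anagrams of others.

There are two difficulties. First, the anagram never occurs in the background traffic, so nothing obviously stops the algorithm from recognizing it. We give each letter of $u$ to a different party, who controls its timing. Every small shift of one letter is harmless for *some* timing of the others. A cut-and-paste argument then shows that arbitrary reorderings are also hard to notice.

Second, an algorithm can learn a little about every flow. The majority of $n$ bits has correlation about $1/\sqrt n$ with each of them, and a bit-by-bit coupling would pay $\sqrt n$ probes for it. We therefore place each anagram at a random one of many positions. Bounded changes of likelihood then average out, and only the rare event that a flow is singled out remains.

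**Algorithm Description:** Let $u=a_1\cdots a_m$ with $m\ge2$. A *schedule* is a vector $t\in[m]^m$. It defines an anagram $u^t$ by sorting the positions $h$ according to $(t_h,h)$. Every anagram arises in this way, and $u^t=u$ when $t$ is nondecreasing.

A *slot* consists of $m^2$ *cells* $(\theta,h)\in[m]^2$ in lexicographic order. To *put* flow $i$ in a slot with schedule $t$, we add the packet $(i,a_h)$ to cell $(t_h,h)$ for each $h$. Packets within a cell are sorted by flow.

A *noise schedule* is obtained from a uniform *type* $(h,\theta)\in[m]\times[m-1]$ and a fair bit $\zeta$. It is the nondecreasing vector
$$(\theta,\dots,\theta,\ \theta+\zeta,\ \theta+1,\dots,\theta+1),$$
with $\theta+\zeta$ in position $h$.

Given schedules $\sigma=(\sigma_1,\dots,\sigma_n)$, the stream $\mathrm{Hide}(\sigma)$ is built from the following independent choices.

1. Each flow gets a level $L_i\ge1$ with $\Pr[L_i>\ell]=(3/4)^\ell$.
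2. There are $\ell^*=\lceil\log_{4/3}n\rceil$ stages. Stage $\ell$ has $n+1$ *groups* of $n^2$ slots each, and a uniform injection $\phi_\ell:[n]\to[n+1]$. The group outside its image is the *spare* group.
3. In every slot of stage $\ell$, each flow with $L_i>\ell$ is put with probability $1/3$, using a fresh noise schedule.
4. Each flow with $L_i=\ell\le\ell^*$ is put with schedule $\sigma_i$ in one uniform slot of group $\phi_\ell(i)$ of stage $\ell$.
5. A final block gives the word $u^{\sigma_i}$ to each flow with $L_i>\ell^*$.

Thus flow $i$ receives some copies of $u$ followed by $u^{\sigma_i}$. The stream has $O(n^4\log n)$ packets.

The simulator draws the tape, the levels and the injections. It then generates the algorithm's memory at the end of each slot. In the group of flow $i$, it follows the part of the distribution that is common to all values of $\sigma_i$. It reads $\sigma_i$ only when its random choice falls outside that part.

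**Analysis:** Appendix B shows that each stage causes $O(ps)$ reads in expectation, and proves the following.

**Theorem 3.1.** *Let $M$ be any machine.*

*(a) Suppose $M$ is count-blind. If a problem has a $p$-pass, $s$-bit algorithm with error $\delta$, then it has a query algorithm with error $\delta$ and cost $O(ps\log n)$ that uses only probes.*

*(b) Suppose $M$ is not count-blind. Then some promise problem has a deterministic one-pass algorithm with $O(\log n)$ bits, while solving it by probes with error $1/3$ costs at least $n/3$.*

**Example:** The following machines are count-blind.

- The deletion machine of [20]. The loop *request, reply* has the anagram *reply, request*, which leaves the connection unanswered.
- A connection that SYN opens and FIN closes, where DATA on a closed connection raises a permanent alarm. The anagrams of SYN, DATA, FIN reach all three states.
- The machine on $\{0,1,2\}$, starting at 0, in which $a$ exchanges 0 and 1 and $b$ exchanges 1 and 2. Every event is invertible. The loop $abba$ has anagrams $abab$ and $baba$, which reach 1 and 2.

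### 3.2 Simulation by Sampling and Linear Sketching

Reordering events cannot change the counter value $\psi$ of a flow. In a strongly connected machine, this turns out to be the only obstruction. We first set the counters, in a way that reveals only a few measurements. We then finish the job by reordering.

The two parts must not interfere. In particular, the simulator has to produce the background traffic without knowing the counters. We arrange this by keeping all flows in a set of states on which a single word $u$ acts as the identity.

**Algorithm Description:** Let $d=|Q|!$. Lemma C.1 provides a set $I\subseteq Q$ and a word $e$ that maps $Q$ onto $I$, such that each word $ae$ with $a\in\Sigma$ permutes $I$. It also provides $u$. Define the surjective homomorphism $\pi:\mathbb Z_d^\Sigma\to G$ by $\pi(c)=\sum_a c_a[a]$. The stream for $x$ is as follows.

1. Choose each $z_i$ independently and uniformly from $\pi^{-1}(\psi(x_i))$. Give every flow the word $e$.
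2. For each $a\in\Sigma$ in turn, write $(z_{i,a})_{i\le n}$ as a uniformly random sum of $2T$ vectors in $\mathbb Z_d^n$. Here $T=C_0n$ for a large constant $C_0$. Each summand $c$, with entries in $\{0,\dots,d-1\}$, forms a *piece* in which flow $i$ receives $(ae)^{c_i}$.
3. Flow $i$ is now in a state $y_i\in I$ that depends only on $z_i$ and has $\psi(y_i)=\psi(x_i)$. Choose $\sigma_i$ as a function of $(y_i,x_i)$ so that $y_iu^{\sigma_i}=x_i$. Append $\mathrm{Hide}(\sigma)$.

**Analysis:** Appendix C simulates the algorithm on this stream.

**Theorem 3.2.** *Let $M$ be strongly connected. If a problem has a $p$-pass, $s$-bit algorithm with error $\delta$, then it has a query algorithm with error $\delta+2^{-n}$ and cost $O(ps\log n)$ that uses probes and measurements.*

**Example:** Suppose a flow has a phase in $\mathbb Z_3$ and a flag. One event advances the phase. Two others set and clear the flag, but only in phase 0. Then $G=\mathbb Z_3$ and $\psi$ is the phase. Up to the overhead in the theorem, no algorithm does better than sketching the phases and sampling the flags.

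## 4 Extensions

### 4.1 From Queries Back to Streams

A probe takes one pass and $O(1)$ bits. So does a measurement $\chi=(\chi_1,\dots,\chi_n)$, because its value is the product of $\chi_i([a])$ over all packets $(i,a)$.

Stopping a query algorithm of cost $c\ge1$ after $c/\gamma$ operations adds at most $\gamma$ to its error. The result can be run with $O(c/\gamma)$ passes and bits. Hence, for a count-blind or strongly connected machine, a partial function has a bounded-error algorithm with polylogarithmic passes and memory if and only if it has polylogarithmic query cost.

### 4.2 Distributed Monitoring

In a *distributed algorithm*, the stream is cut arbitrarily into at most $n^2$ consecutive, possibly empty, segments. Each segment is read once by its own $s$-bit monitor. The monitors know their positions and share the tape. A coordinator answers from their final memories.

**Theorem 4.1.** *For a distributed algorithm, the query algorithms of Theorems 3.1(a) and 3.2 can be taken nonadaptive, with cost $O(s\log n)$. Conversely, a nonadaptive query algorithm with cost $c\ge1$ and error $\delta$ gives a distributed algorithm with $O(c/\gamma)$ bits and error $\delta+\gamma$, for any $0<\gamma<1$.*

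*Proof.* Assign a monitor to each group, each piece, and the initial and final blocks. Together they form a one-pass algorithm that erases its memory at each cut. The appendices allow this, and the simulators output the memory at the end of every segment.

No segment now depends on the memory left by another. Whether Lemma A.2 reads $\sigma_i$ is therefore decided by the simulator's coins alone. In Lemma C.3, the first half of the pieces is generated without queries, and it determines the characters needed for the second half. The last step of Appendix C preserves nonadaptivity.

For the converse, give up if there are more than $c/\gamma$ operations. Each monitor stores its factor of each measurement. For each probed flow, it stores the map $Q\to Q$ induced by its segment. The coordinator multiplies the factors and composes the maps. ∎

For partial functions, repetition reduces the error. So for these machines, the memory per monitor equals the nonadaptive query cost up to a factor $O(\log n)$.

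### 4.3 Stateful Superspreaders

Let the flows be source-destination pairs, and fix a state $q\ne q_0$. A source with more than $k$ flows in state $q$ must be reported, and one with fewer than $k/b$ must not, each with error at most $\delta$. For $b\le2$, the one-level filter of [20] follows an expected $O\big(n\ln(1/\delta)/((b-1)^2k)\big)$ flows.

**Corollary 4.2.** *Let $M$ be count-blind, $1<b\le2$, $0<\delta\le1/8$, and $12\ln(1/\delta)/(b-1)^2\le k\le n/2$. Even for a single source with $n$ possible destinations, every algorithm has*
$$ps=\Omega\!\left(\frac{n\ln(1/\delta)}{(b-1)^2\,k\log n}\right).$$

*Proof.* Put each flow independently in state $q$ with probability $\rho$, and otherwise in $q_0$. Compare $\rho_1=bk/n$ with $\rho_0=k/(b^2n)$. By Chernoff bounds, the query algorithm of Theorem 3.1(a) distinguishes these cases with error at most $2\delta$. Its two transcript laws therefore have relative entropy $\Omega(\ln(1/\delta))$. Each probe contributes at most
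$$\frac{(\rho_1-\rho_0)^2}{\rho_0(1-\rho_0)}\le \frac{72(b-1)^2k}{n}.$$
The chain rule now bounds the expected number of probes from below. ∎

## 5 Conclusion

For strongly connected finite machines, flow sampling and linear sketching simulate every streaming algorithm, at a cost within a logarithmic factor of passes times memory. Among all finite machines, sampling alone does so exactly for the count-blind ones. We leave open whether the logarithmic factor is needed, how short the hard streams can be, and which operations are universal for the remaining machines.

## A Analysis Background

We write TV for total variation distance. For $K\ge1$, define
$$\Delta_K(P,P')=\sum_\tau\big(P(\tau)-KP'(\tau)\big)_+,\qquad D_K(P,P')=\Delta_K(P,P')+\Delta_K(P',P).$$
These quantities are jointly convex and nonincreasing in $K$. They do not increase when a function is applied to $\tau$. If a component of $\tau$ has the same law under $P$ and $P'$, they equal the average of their values conditioned on that component. The definition also gives
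$$D_{KK'}(P,P'')\le K'D_K(P,P')+KD_{K'}(P',P''),\tag{1}$$
$$P(E)\ge2KP'(E)\ \Longrightarrow\ P(E)\le2\Delta_K(P,P').\tag{2}$$

**Lemma A.1.** *Let $\xi_1,\xi_2,\dots$ be independent fair bits, and let $\tau$ take at most $2^c$ values. If $P_{i,\beta}$ is the law of $\tau$ given $\xi_i=\beta$, then $\sum_iD_2(P_{i,0},P_{i,1})\le26c$.*

*Proof.* With probability at least $D_2(P_{i,0},P_{i,1})/2$, the posterior probability of $\xi_i=1$ lies outside $[1/3,2/3]$. The posterior entropy is then below $1-1/13$. So $I(\xi_i;\tau)\ge D_2(P_{i,0},P_{i,1})/26$. By independence, $\sum_iI(\xi_i;\tau)\le c$. ∎

A *protocol* is a finite tree. Each inner node has an owner, who chooses a child using its input and its independent private coins. On inputs $z$, the node $v$ is reached with probability
$$P_z(v)=\prod_i a_i(v,z_i),$$
where $a_i(v,z_i)$ is the probability that party $i$'s coins are consistent with the path to $v$. The factor $a_i$ changes only at nodes owned by $i$, where it is split among the children. We also write $P_z$ for the law of the leaf.

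**Lemma A.2 (reading on demand).** *One can sample exactly from $P_z$ while reading each $z_i$ with probability at most $\sum_t\mathrm{TV}(P_z,P_{z[i\leftarrow t]})$. Moreover, for all $z,z'$,*
$$\mathrm{TV}(P_z,P_{z'})\le\sum_i\mathrm{TV}(P_z,P_{z[i\leftarrow z_i']}).\tag{3}$$

*Proof.* Put $c_i(v)=\min_ta_i(v,t)$ and $d_i(v)=a_i(v,z_i)-c_i(v)$. If $i$ owns $v$, then $\sum_wc_i(w)\le c_i(v)$, where $w$ ranges over the children of $v$.

At such a node, if $z_i$ is unread, move to $w$ with probability $c_i(w)/c_i(v)$. With the remaining probability, read $z_i$. If $z_i$ has been read, now or earlier, choose $w$ with probability proportional to $d_i(w)$.

We have $d_i(v)+c_i(v)-\sum_wc_i(w)=\sum_wd_i(w)$. By induction, we reach $v$ having read exactly the set $J$ with probability
$$\prod_{i\in J}d_i(v)\prod_{i\notin J}c_i(v).$$
Summing over $J$ gives $P_z(v)$. The probability of reading $z_i$ is the sum over leaves of $d_i(v)\prod_{j\ne i}a_j(v,z_j)$. The stated bound follows from $d_i(v)\le\sum_t(a_i(v,z_i)-a_i(v,t))_+$.

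For (3), restrict party $i$ to the inputs $z_i$ and $z_i'$. The runs on $z$ and $z'$ coincide unless an input is read. ∎

**Lemma A.3 (cut and paste).** *Suppose each party's inputs are the vertices of a path, with $r$ edges over all the parties. For each edge, fix a* witness: *two input vectors that differ only by crossing that edge. Let $\varepsilon$ be the sum, over the edges, of $D_K$ between the two laws of the witness. With $K'=(2K)^r$, all inputs $z,z'$ satisfy*
$$D_{K'}(P_z,P_{z'})\le4K'\varepsilon.$$

*Proof.* A directed edge $(t,t')$ of party $i$ is *bad at $v$* if $a_i(v,t)>2Ka_i(v,t')$. A node is bad if some edge is bad there. The root is not bad, and $P_z(v)\le K'P_{z'}(v)$ at every node that is not bad.

Let $v$ be a bad node with no bad ancestor. All its bad edges belong to the owner $i$ of its parent. Walk directly from $z_i$ to the tail of a bad edge and cross that edge. Let $(t,t')$ be the first bad edge on this walk, and let $(w,w')$ be its witness, with $w_i=t$.

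No edge before $(t,t')$ on the walk is bad, and no other party has a bad edge. Hence
$$P_z(v)\le K'P_w(v),\qquad P_w(v)\ge2KP_{w'}(v).$$
These nodes $v$ define disjoint events. Group them by $(t,t')$ and apply (2). The probability under $P_z$ of meeting a bad node is at most $2K'\varepsilon$. This bounds $\Delta_{K'}(P_z,P_{z'})$, and the other direction is symmetric. ∎

**Lemma A.4 (averaging).** *Suppose $J$ parties have inputs in $\{0,1\}$ and the others have fixed inputs. Let $P_0$ be the law when all $J$ inputs are 0, and $P_j$ the law when only input $j$ is 1. Then*
$$\mathrm{TV}\Big(P_0,\frac1J\sum_{j=1}^JP_j\Big)\le\frac2J\sum_{j=1}^JD_K(P_0,P_j)+2\sqrt{K/J}.$$

*Proof.* Let $E_j$ be the event of meeting a node with $P_j(v)>2KP_0(v)$, and put $\kappa_j=P_j(E_j)$. By (2), $\kappa_j\le2D_K(P_0,P_j)$.

Along a path drawn from $P_0$, let $Y_j=P_j(v)/P_0(v)$ until such a node is met, and $Y_j=0$ from that node on. This is a supermartingale with values in $[0,2K]$. It starts at 1, has final mean $1-\kappa_j$, and changes only when $j$ moves.

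Write $Y_j=Z_j-A_j$ for its Doob decomposition. Here $Z_j$ is a martingale, and $A_j$ is nondecreasing from 0 with final mean $\kappa_j$. A step of $Y_j$ from $y$ to $y'$, with conditional mean $\bar y$, has conditional variance
$$\mathbb E y'^2-\bar y^2\le(\mathbb Ey'^2-y^2)+4K(y-\bar y).$$
Summing over the steps shows that, at the leaf,
$$\mathbb E(Z_j-1)^2\le2K(1-\kappa_j)+4K\kappa_j\le4K.$$
Different $Z_j$ never change in the same step, so they are uncorrelated. The distance in the lemma is therefore at most
$$\mathbb E\Big(1-\frac1J\sum_jY_j\Big)_+\le\frac1J\sum_j\kappa_j+\mathbb E\Big|\frac1J\sum_j(Z_j-1)\Big|\le\frac1J\sum_j\kappa_j+2\sqrt{K/J}.\qquad∎$$

## B Proof of Theorem 3.1

Fix the algorithm's tape. In this appendix and the next we use only one property of the algorithm: its memory after a cell, piece or block is a function of that part's content and position, the pass, and the memory before it.

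**Theorem B.1.** *There is a simulator with the following property for every prefix $W$ and every $\sigma$. In each pass over $W\cdot\mathrm{Hide}(\sigma)$, it receives the memory at the end of $W$. It outputs the memories after all slots and after the final block, with exactly the correct joint law over all passes. It does not otherwise access $W$, and it reads an expected $O(ps\log n)$ of the $\sigma_i$. The constant depends only on $m$.*

Fix $W$ and $\sigma$, and let $\omega$ consist of the levels and the injections. The *transcript* lists all the memories named in the theorem. Let $\Pi$ be its law given $\omega$.

**Lemma B.2.** *Fix a stage $\ell$, an index $j\le n^2$ and a schedule $t$. For a flow with $L_i=\ell$, let $\Pi^{i,j,t}$ be the law given $\omega$ when $i$ is additionally put in slot $j$ of that stage's spare group with schedule $t$. There is a constant $K=K(m)$ such that*
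$$\mathbb E_\omega\sum_{i:L_i=\ell}D_K(\Pi,\Pi^{i,j,t})=O(ps).$$

*Proof.* Condition on the injections, on $A=\{i:L_i\ge\ell\}$, and on the levels outside $A$. For $i\in A$, let $y_i$ indicate that $L_i>\ell$, and let $r_i$ indicate that $i$ appears as noise in our slot. The pairs $(y_i,r_i)$ are independent. They equal $(0,0)$, $(1,0)$, $(1,1)$ with probabilities $1/4$, $1/2$, $1/4$.

Generate each pair from a uniform label $\lambda_i\in\{\text{out},\text{in}\}$ and a fair bit $\xi_i$:
$$(y_i,r_i)=(\xi_i,0)\ \text{ if }\lambda_i=\text{out},\qquad (y_i,r_i)=(1,\xi_i)\ \text{ if }\lambda_i=\text{in}.$$
Let $\tau$ list the memories on entering and leaving the slot in each pass. It has $2ps$ bits.

Fix $i$ and the other labels $\lambda_{-i}$. Then $\tau$ is generated by a two-party protocol.

- The *outside party* has input $y_i$. Its coins are the bits of the other out-labelled flows, the levels given the $y$'s, and all choices outside the slot.
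- The *slot party* has an input $\beta$ saying how $i$ appears: not at all ($\varnothing$), with a noise schedule ($*$), or with schedule $t$. Its coins are the bits of the other in-labelled flows and the slot's noise schedules.

Write $P_i(y,\beta)$ for the resulting law of $\tau$.

*Step 1: presence.* Apply Lemma A.1 to the bits $\xi_i$, given all the labels. The laws $P_i$ do not depend on $\lambda_i$, and each value of $\lambda_i$ has probability $1/2$. Hence
$$\mathbb E\sum_{i\in A}\Big[D_2\big(P_i(0,\varnothing),P_i(1,\varnothing)\big)+D_2\big(P_i(1,\varnothing),P_i(1,*)\big)\Big]=O(ps).\tag{4}$$

*Step 2: order.* Condition on all labels, all bits $\xi$, everything outside the slot, and the types of the slot's noise schedules. Only the bits $\zeta_i$ of the flows in $R=\{i:r_i=1\}$ remain random. Refine $\tau$ by also recording the memory after each cell. This takes $(m^2+1)ps$ bits.

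For $i\in R$, let $F_i(t')$ be the law of the refined transcript when $i$'s schedule is replaced by $t'$. This is the law of a protocol with $m$ parties, plus a deterministic party for the outside. Party $h$ has input $t'_h$ on the path $1,\dots,m$. It holds the bits of the other flows whose type has first coordinate $h$. It therefore knows the contents of all cells $(\cdot,h)$.

As the witness for the edge $\{\theta,\theta+1\}$ of party $h$, take the two noise schedules of type $(h,\theta)$. By Lemma A.1, the values of $D_2$ for the witness of $i$'s own type sum to $O(ps)$ over $i\in R$. The laws $F_i$ do not depend on that type, which is uniform among $m(m-1)$ values. So the expected sum over all $i\in R$ and all witnesses is also $O(ps)$. With $K_1=4^{m(m-1)}$, Lemma A.3 gives
$$\mathbb E\sum_{i\in R}\max_{t'}D_{K_1}\big(F_i(t'),F_i(t)\big)=O(ps).$$

The event $i\in R$ has probability $1/4$ and is independent of $\lambda_{-i}$. Given this event and $\lambda_{-i}$, average over the remaining conditioning and over a noise schedule $t'$. Then discard the refinement. The two laws become $P_i(1,*)$ and $P_i(1,t)$. By convexity,
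$$\mathbb E\sum_{i\in A}D_{K_1}\big(P_i(1,*),P_i(1,t)\big)=O(ps).\tag{5}$$

*Step 3: combining.* By (1), (4) and (5), the values $D_{2K_1}(P_i(1,\varnothing),P_i(1,t))$ have expected sum $O(ps)$. Apply Lemma A.3 to the two-party protocol with input sets $\{0,1\}$ and $\{\varnothing,t\}$. Use this pair and the first pair in (4) as witnesses. With $K=(4K_1)^2$,
$$\mathbb E\sum_{i\in A}D_K\big(P_i(0,\varnothing),P_i(0,t)\big)=O(ps).\tag{6}$$

Given $\tau$, the law of the outside party's coins does not depend on the slot party's input. Appending these coins to $\tau$ therefore leaves (6) unchanged. Together with $\lambda_{-i}$ and $\tau$, they determine $\omega$ and the full transcript. In both experiments $\omega$ has its original law conditioned on $L_i=\ell$. So the expectation of the $i$-th term of (6) is at least $\mathbb E[D_K(\Pi,\Pi^{i,j,t})\mid L_i=\ell]$, and the lemma follows. ∎

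*Proof of Theorem B.1.* Draw $\omega$, and read $\sigma_i$ for every flow with $L_i>\ell^*$. The expected number of these flows is at most 1.

Given $\omega$, the groups are independent, and each remaining $\sigma_i$ affects only the group of $i$. Treat the groups as parties and run the sampler of Lemma A.2. A group's factor depends only on its input and on the memories recorded at its entrance and inside it. So the sampler needs no access to $W$.

Fix a stage $\ell$ and a flow with $L_i=\ell$. Let $\Pi_i(\alpha,\beta)$ be the transcript law when $i$ is put with schedule $\alpha$ in a uniform slot of its own group, and with schedule $\beta$ in a uniform slot of the spare group. Either argument may be $\varnothing$. Define
$$\varepsilon_i=\sum_t\Big[\mathrm{TV}\big(\Pi_i(\sigma_i,\varnothing),\Pi_i(\sigma_i,t)\big)+\mathrm{TV}\big(\Pi_i(\varnothing,\sigma_i),\Pi_i(t,\sigma_i)\big)\Big].$$

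Apply Lemma A.4 with the $n^2$ spare slots as parties, and then Lemma B.2. The first terms have expected sum $O(ps)+O(n\sqrt{K/n^2})=O(ps)$ over the flows of level $\ell$. For each $i$, exchanging $\phi_\ell(i)$ with the spare group preserves the law of $\omega$ and turns the first term into the second. Hence
$$\mathbb E\sum_{i:L_i=\ell}\varepsilon_i=O(ps).$$

By the triangle inequality, changing one argument of $\Pi_i(\sigma_i,\sigma_i)$ moves it by at most $\varepsilon_i$. By (3), changing both moves it by at most $2\varepsilon_i$. Therefore, for every $t$,
$$\mathrm{TV}\big(\Pi_i(\sigma_i,\varnothing),\Pi_i(t,\varnothing)\big)\le3\varepsilon_i.$$
The sampler thus reads $\sigma_i$ with probability at most $3m^m\varepsilon_i$. Summing over the flows and the $\ell^*$ stages completes the proof. ∎

*Proof of Theorem 3.1.* (a) For each state $q$, choose a loop $u_q$ with an anagram that reaches $q$. Let $u$ be the concatenation of these loops. Every state $q$ is reached by an anagram of $u$: perform the other loops first, and then the anagram of $u_q$.

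Choose $\sigma_i$ as a function of $x_i$ so that $q_0u^{\sigma_i}=x_i$. Then $\mathrm{Hide}(\sigma)$ always ends in $x$ and is independent of the tape. Draw the tape and apply Theorem B.1 with an empty prefix. Each read costs one probe.

(b) Let $q$ be a state that no anagram of a loop reaches. We claim that $[w]\ne0$ whenever $q_0w=q$. Loops are closed under concatenation, so $[w]=0$ would give loops $v,v'$ with $\#v+\#w=\#v'$. Then $vw$ would be an anagram of $v'$ that reaches $q$.

Consider distinguishing $x=(q_0,\dots,q_0)$ from the vectors in which exactly one coordinate is changed to $q$. The total event count of the stream is zero in $G$ in the first case and nonzero in the second. So $|\Sigma|$ counters of $O(\log n)$ bits solve the problem. On the first input, a probing algorithm with error $1/3$ must probe each coordinate with probability at least $1/3$. ∎

## C Proof of Theorem 3.2

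**Lemma C.1.** *Let $M$ be strongly connected and $d=|Q|!$. Then $\psi$ is well defined, $\psi(qw)=\psi(q)+[w]$, and $dG=0$. There are a set $I\subseteq Q$ and words $e,u$, with $|u|\ge2$, such that:*

1. *$Qe=I$, $[e]=0$, and $we$ permutes $I$ for every word $w$.*
2. *$u$ fixes every state of $I$.*
3. *If $y\in I$, $q\in Q$ and $\psi(y)=\psi(q)$, then some anagram of $u$ takes $y$ to $q$.*

*Proof.* If $q_0w=q_0w'$, a common suffix completes both words to loops, so $[w]=[w']$. This defines $\psi$ and gives $\psi(qw)=\psi(q)+[w]$. In particular, every word that fixes some state has class 0.

Choose $e$ with $|Qe|$ minimal, and replace it by a power that acts idempotently. Put $I=Qe$. Then $e$ fixes $I$ pointwise, so $[e]=0$. For every $w$ we have $Iwe=Qewe\subseteq I$, and minimality forces equality. So $we$ permutes $I$, and $(we)^d$ fixes $I$ pointwise. Taking $w=a$ gives $d[a]=0$.

Given $y,q$ as in (3), choose $w$ with $yw=q$. Then $[w]=0$, so $\#v+\#w=\#v'$ for some loops $v,v'$. Choose words $\alpha,\beta$ with $y\alpha=q_0$ and $q_0\beta=y$, and put $g=\alpha v'\beta$. The word $u_{y,q}=(ge)^d$ fixes $I$ pointwise. Its anagram $e(ge)^{d-1}\alpha v\beta w$ takes $y$ to $q$.

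Let $u$ be the concatenation of all the words $u_{y,q}$ and one word $(ae)^d$. For (3), perform all other factors first and the anagram of $u_{y,q}$ last. ∎

A set of characters is *dissociated* if no product of them with exponents in $\{-1,0,1\}$, not all zero, is trivial. We need a standard form of Chang's inequality [6], and include the usual Riesz-product proof.

**Fact C.2.** *If $A$ has density $\alpha>0$ in a finite abelian group and $\mathcal D$ is dissociated, then $\sum_{\chi\in\mathcal D}|\mathbb E_A\chi|^2\le4\ln(1/\alpha)$.*

*Proof.* Let $c_\chi$ be the complex conjugate of $\mathbb E_A\chi$. The positive function $f=\prod_\chi\big(1+\tfrac12\mathrm{Re}(c_\chi\chi)\big)$ has mean 1 on the group, so $\mathbb E_Af\le1/\alpha$. Jensen's inequality and the bound $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ give $\ln\mathbb E_Af\ge\sum_\chi|c_\chi|^2/4$. ∎

We may assume $p\le n$, since otherwise we can probe every flow. Consider the $2T$ pieces of one letter. Put $H=\mathbb Z_d^n$, and let $c\in H$ be the prescribed sum of their vectors $c^1,\dots,c^{2T}$. Split the pieces into two halves of $T$ consecutive pieces. A *step* generates the memories after the pieces of one half in one pass.

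**Lemma C.3.** *There is a procedure that performs each step using only the memories previously recorded before and after these pieces, and values $\chi(c)$ of characters. It never requests more than $n\log_2d$ values. For any fixed remainder of the stream, along the true run:*

1. *The total variation errors of its steps have expected sum at most $4^{-n}$.*
2. *It requests $O(ps)$ values, except with probability $4^{-n}$.*

*Proof.* Let $P_*$ be the experiment in which the $c^j$ are independent and uniform. The true experiment $P_c$ is $P_*$ conditioned on $\sum_jc^j=c$, so $P_c\le|H|P_*$. Under $P_*$, given a partial transcript $v$, the $c^j$ are independent and uniform on sets $A_j(v)$. The recorded memories determine these sets.

At the start of a step, let $\Gamma(v)$ be the set of characters $\chi$ such that $|\mathbb E_{A_j(v)}\chi|\ge1/2$ for at least $T/2$ pieces of the *other* half. Go through $\Gamma(v)$, requesting $\chi(c)$ only when $\chi$ is outside the group generated by earlier requests. The requested characters are then dissociated, and there are at most $\log_2|H|$ of them.

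By a fixed rule, choose $c'\in\sum_jA_j(v)$ that agrees with $c$ on $\Gamma(v)$. Along the true run such a $c'$ exists; if none does, abort. Perform the step according to $P_{c'}(\cdot\mid v)$.

*Error.* Let $\nu$ be the law under $P_*(\cdot\mid v)$ of the sum of the other half. Its Fourier coefficients outside $\Gamma(v)$ have modulus at most $2^{-T/2}$. Hence, for every $y\in H$,
$$|H|\,|\nu(c-y)-\nu(c'-y)|\le\eta:=2|H|2^{-T/2}.$$
Let $Y$ be the sum of the current half. For an extension $w$ of $v$ by this step,
$$P_c(w)=P_*(w)\,|H|\,\mathbb E_*[\nu(c-Y)\mid w].$$
It follows that $\sum_w|P_c(w)-P_{c'}(w)|\le\eta P_*(v)$, and so
$$P_c(v)\,\mathrm{TV}\big(P_c(\cdot\mid v),P_{c'}(\cdot\mid v)\big)\le\eta P_*(v).$$
Summing over $v$ and the $2p$ steps gives $2p\eta$. This is at most $4^{-n}$ for large $C_0$.

*Number of requests.* Let $\tau$ be the final transcript, and let $\alpha_j$ be the density of $A_j(\tau)$. There are at most $2^{2Tps}$ transcripts, and $P_*(\tau)=\prod_j\alpha_j$. So, except with $P_*$-probability $2^{-T}$,
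$$\sum_j\log_2(1/\alpha_j)\le2Tps+T.\tag{7}$$

Fix a step, its partial transcript $v$, and $\chi\in\Gamma(v)$. Choose unit complex numbers $\theta_j$ with $\theta_j\mathbb E_{A_j(v)}\chi\ge0$. Put $X=\sum_j\mathrm{Re}(\theta_j\chi(c^j))$, where the sum is over the other half. Under $P_*(\cdot\mid v)$, its mean is at least $T/4$. By Hoeffding's inequality, $X<T/8$ has probability at most $\exp(-T/128)$.

By Markov's inequality, except with probability $32\exp(-T/128)$, we have $P_*(X<T/8\mid\tau)\le1/32$. In that case $\mathbb E_*[X\mid\tau]\ge T/16$, and Cauchy–Schwarz gives
$$\sum_j|\mathbb E_{A_j(\tau)}\chi|^2\ge T/256.\tag{8}$$

Take a union bound over steps and characters, and multiply by $|H|$ to pass to $P_c$. For large $C_0$, except with probability $4^{-n}$, inequality (7) holds and (8) holds for every requested character. Now sum Fact C.2 over the sets $A_j(\tau)$. The number $r$ of requests satisfies $rT/256\le4(2Tps+T)$, so $r=O(ps)$. ∎

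*Proof of Theorem 3.2.* By Lemma C.1, the stream of Section 3.2 always ends in $x$. It has $O(n^4\log n)$ packets and is independent of the tape.

First suppose that the simulator may probe $x$ and request characters of $z\in(\mathbb Z_d^\Sigma)^n$. Given $z$, the pieces of different letters and the stream $\mathrm{Hide}(\sigma)$ are independent. Simulate $\mathrm{Hide}(\sigma)$ by Theorem B.1. Reading $\sigma_i$ takes one probe for $x_i$ and $|\Sigma|$ characters for $z_i$. Simulate the pieces of each letter by Lemma C.3.

Couple this simulation, step by step, with the one that generates the pieces exactly. They differ with probability at most $|\Sigma|4^{-n}\le2^{-n}$. No run needs more than $O(n)$ requests, so the expected number of probes and requests is $O(ps\log n)$.

It remains to answer the requests about $z$ by measurements. Let $\mathcal G$ be the group of characters of $(\mathbb Z_d^\Sigma)^n$ that factor through $\pi^n$. Their values at $z$ are exactly the measurements of $x$. Let $\mathcal X$ be the group generated by the requests so far.

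The vector $z$ is uniform on a coset of $\ker\pi^n$. By duality, its evaluation map on $\mathcal X$ is uniform among the homomorphisms from $\mathcal X$ to the unit circle that take the correct values on $\mathcal X\cap\mathcal G$. On a new request, we therefore enlarge $\mathcal X$ and measure further characters until they generate $\mathcal X\cap\mathcal G$. We then draw the answer from this law, conditioned on the earlier answers. This reproduces the joint law of the answers exactly.

We measure a character only if it at least doubles the group generated by earlier measurements. After $r$ requests, $|\mathcal X|\le d^r$, so at most $r\log_2d$ measurements have been made. Which measurements are made depends only on the requests. The total cost is $O(ps\log n)$, and the error is at most $\delta+2^{-n}$. ∎
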